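# Square-root rule for the reserves of the index global optimization method in problems with one active constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** The index method solves Lipschitz global optimization problems with partially defined non-convex constraints along a Peano curve. With single or dual Lipschitz constant estimates, it uses a reserve parameter $\delta$ to save trials near the constraint boundaries. In return, the known convergence theorem allows an error of order $\delta$. We show that the error at termination with tolerance $\varepsilon$ is $O(\varepsilon+\delta^2)$ under the following assumptions. The usual convergence condition holds with a fixed margin. Exactly one constraint is active at a global minimizer inside the $N$-dimensional search cube, $N\ge2$. The problem is smooth near this point, and the boundary normal there is not parallel to a coordinate axis. Under additional volume conditions, and for a unique nondegenerate minimizer, the choice $\delta=\sqrt\varepsilon$ gives error $O(\varepsilon)$ within $O(\varepsilon^{-(N-1)/2})$ trials after the convergence condition is met. The choice $\delta=\varepsilon$ can require order $\varepsilon^{-(N-1)}$ trials. An adaptive form of the square-root rule needs no reserve parameter. Examples show that, for any fixed pair of reliability parameters, no other order of $\delta$ gives both guarantees. They also show that the error can be of order $\delta$ when several constraints are active.

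## 1 Introduction

In many optimal design problems the objective function and the constraints are available only through an expensive simulation, which cannot continue once a constraint is violated. Often little is known about these functions beyond a Lipschitz condition. A method for such problems is judged by the accuracy it reaches and by the number of simulations, or trials, that it spends.

The index method of Strongin and Markin [9, 10] was designed for this situation. It checks the constraints in a fixed order, uses no penalties, and reduces the search to one dimension by a Peano curve. Strongin, Barkalov and Bevzuk [8] proposed a version that combines two means of saving trials. The first is a second, deliberately low estimate of each Lipschitz constant. The second, inherited from [10], is a set of *reserves*, proportional to a parameter $\delta$, which suppress the search among slightly infeasible points.

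Note 2 of [8] raises the question of how to choose the reserves and reduces it to the choice of $\delta$. In the test series of that paper one constraint is active at the solution, and $\delta$ is comparable to the tolerance $\varepsilon$. This suggests a question. How much accuracy does a reserve really cost in such a problem, and how large should it therefore be?

The relevant earlier results are of three kinds:

- The convergence theorems of [8, 10] guarantee a value no worse than the minimum of the problem whose constraints are tightened by the reserves. At an active constraint this allows a loss of order $\delta$. These theorems do not bound the number of trials.
- In one dimension, the index algorithms of [4, 5] seek the minimum over feasible intervals of at least a prescribed length. This is the closest precedent for Theorem 2 below.
- When the feasible set $F$ is known, the cost of certifying accuracy $\varepsilon$ from a Lipschitz bound is governed by the integral
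$$I(\varepsilon)=\int_F\frac{dy}{(\varphi(y)-\varphi^*+\varepsilon)^N},\tag{1}$$
where $\varphi$ is the objective function and $\varphi^*$ its minimum. This was shown in [2] for $N=1$. It was extended in [1] to regular sets in any dimension, up to a logarithm, and [11] removed the logarithm for the cube. Unknown constraints are not treated in these works.

We prove that the loss is of order $\delta^2$ if the minimizer lies on a smooth part of the boundary whose normal is not parallel to a coordinate axis. Here the objective is assumed smooth near the minimizer, and the usual convergence condition must hold with a margin. The reason is that the reserves do not act on an interval that has a feasible end. The method therefore follows every sufficiently long feasible arc of the curve up to the boundary. One such arc ends within distance $O(\delta)$ of the minimizer, and along the boundary the objective changes only to second order.

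Consequently $\delta$ may be as large as $\sqrt\varepsilon$. Under two volume conditions, the number of trials after the convergence condition is met is then $O(I(\varepsilon))$, the same order as for a known feasible set. For nondegenerate minimizers this halves the worst-case exponent of the choice $\delta=\varepsilon$, from $N-1$ to $(N-1)/2$. No fixed choice of the second Lipschitz estimate changes these exponents.

The integral (1) is a benchmark here, not a lower bound for all methods. Our accuracy estimate uses smoothness, and methods supplied with second-order bounds can be faster [3].

The paper is organized as follows. Section 2 states the problem and the assumptions. Section 3 describes the algorithm and its basic properties. Section 4 proves the error and cost bounds and derives the square-root rule. Section 5 gives the worst-case examples, and Section 6 concludes.

## 2 Problem Statement and Reduction to One Dimension

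Let $N\ge2$ and $D=[-1/2,1/2]^N$. The problem is
$$\varphi^*=\min\{\varphi(y):y\in D,\ g_j(y)\le0,\ 1\le j\le m\}.\tag{2}$$
Put $g_{m+1}=\varphi$, $D_1=D$ and $D_{j+1}=\{y\in D_j:g_j(y)\le0\}$. The feasible set is $F=D_{m+1}$. The function $g_j$ can be computed only on $D_j$. As in [8, 10], it has an extension to $D$ with Lipschitz constant $L_j$, which we denote by the same letter.

Let $y:[0,1]\to D$ be the Peano curve of Hilbert type from [7, 10]. For every $n$ it maps the intervals $[i2^{-Nn},(i+1)2^{-Nn}]$ onto the closed *grid cubes* of side $2^{-n}$, one interval to each cube. It preserves Lebesgue measure and satisfies
$$\|y(x')-y(x'')\|\le H|x'-x''|^{1/N},\qquad H=2\sqrt{N+3}.\tag{3}$$
Thus $g_j(y(x))$ has Hölder constant $K_j=HL_j$. The curve starts at a vertex of $D$ and traverses each grid cube from a vertex to an adjacent vertex. This last property is used only in Section 5.

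The *index* $\nu(x)$ is the number of the first constraint violated at $y(x)$, or $m+1$ if $y(x)\in F$. A *trial* at $x$ returns $\nu=\nu(x)$ and $z=g_\nu(y(x))$.

We use three conditions. Each result says which of them it needs.

**Condition (A).** There are a global minimizer $y^*$, a unit vector $e$ and numbers $a,\Lambda,\beta>0$ such that the closed ball $B(y^*,a)$ lies in $D$ and, for $\|u\|\le a$:

- (A1) $y^*+u\in F$ if $\langle e,u\rangle\le-\Lambda\|u\|^2$, and $y^*+u\notin F$ if $\langle e,u\rangle>\Lambda\|u\|^2$;
- (A2) $\varphi(y^*+u)-\varphi^*\le\Lambda(|\langle e,u\rangle|+\|u\|^2)$ whenever $y^*+u\in F$;
- (A3) at least two coordinates of $e$ have absolute value at least $\beta$.

Suppose that exactly one constraint $g_j$ is active at a minimizer $y^*$ interior to $D$. Suppose also that $g_j$ and $\varphi$ have Lipschitz gradients near $y^*$, and that $\nabla g_j(y^*)$ has at least two nonzero coordinates. Then (A) holds with $e=\nabla g_j(y^*)/\|\nabla g_j(y^*)\|$. This follows from Taylor's formula, since $\nabla\varphi(y^*)$ is a multiple of $e$ by the Lagrange rule.

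**Condition (V).** There are $\Gamma,\gamma>0$ such that:

- (V1) for $\nu\le m$ and $t>0$, the $t$-neighborhood in $D$ of $\{y\in D_\nu:0<g_\nu(y)\le t\}$ has volume at most $\Gamma t$;
- (V2) $\operatorname{vol}(F\cap B(p,t))\ge\gamma t^N$ for $p\in F$ and $0<t\le1$.

Part (V1) holds for continuously differentiable constraints whose gradients do not vanish on their zero sets. Part (V2) is the regularity assumption of [1]. It holds under an interior cone condition.

**Condition (G).** With $y^*$ and $e$ from (A), there is $\lambda>0$ such that
$$\varphi(y)-\varphi^*\ge\lambda\left(|\langle e,y-y^*\rangle|+\|y-y^*\|^2\right),\qquad y\in F.$$

This is what we mean by a unique nondegenerate minimizer. For twice continuously differentiable data it follows from uniqueness, a positive Lagrange multiplier and the second-order sufficient condition.

## 3 Index Algorithm with Dual Estimates and Reserves

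We recall the algorithm of [8]. Its parameters are the reliability parameters $r_\nu^{glob}\ge r_\nu^{loc}>1$, a safeguard $\xi>0$, a tolerance $\varepsilon\in(0,1]$, and reserve parameters $\delta_k\ge0$. In [8], $\delta_k=\delta$ is constant. The case $r_\nu^{glob}=r_\nu^{loc}$ is the original index algorithm.

The first trial is made at $x^1=1/2$. After $k$ trials, iteration $k$ consists of the following steps.

**Step 1.** Divide $[0,1]$ into closed intervals at the trial points, and give the points $0$ and $1$ the index $0$. The index $\nu(J)$ of an interval $J$ is the larger of the indices of its ends. Its *size* is $\Delta(J)=|J|^{1/N}$. Let $M$ be the largest index found so far.

**Step 2.** For each $\nu$, let $\mu_\nu$ be the maximum of $\xi$ and the ratios $|z'-z''|/|x'-x''|^{1/N}$ over all pairs of trials of index $\nu$.

**Step 3.** Let $z_M^*$ be the least value among the trials of index $M$. For $\nu<M$ put $z_\nu^*=-\mu_\nu\delta_k$. The numbers $\mu_\nu\delta_k$ are the reserves.

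**Step 4.** For an interval $J$, write $\nu=\nu(J)$ and $\Delta=\Delta(J)$. If its ends have equal indices and values $z',z''$, put
$$R(J,r)=\Delta+\frac{(z''-z')^2}{r^2\mu_\nu^2\Delta}-2\,\frac{z'+z''-2z_\nu^*}{r\mu_\nu},\qquad \rho=\rho_\nu=\left(\frac{1-1/r_\nu^{glob}}{1-1/r_\nu^{loc}}\right)^2.\tag{4}$$
Otherwise let $z$ be the value at the end of index $\nu$, and put
$$R(J,r)=2\Delta-4\,\frac{z-z_\nu^*}{r\mu_\nu},\qquad\rho=1.\tag{5}$$
The *characteristic* of $J$ is $R(J)=\max\{R(J,r_\nu^{glob}),\ \rho R(J,r_\nu^{loc})\}$.

**Step 5.** Select an interval $J_k=[x',x'']$ with the largest characteristic, and put $d_k=\Delta(J_k)$. Stop if $d_k\le\varepsilon$.

**Step 6.** If the ends of $J_k$ have different indices, make the next trial at its midpoint. Otherwise make it at
$$x^{k+1}=\frac{x'+x''}{2}-\frac{\operatorname{sign}(z''-z')}{2r}\left(\frac{|z''-z'|}{\mu_\nu}\right)^N,\tag{6}$$
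where $r$ is the parameter that attains the maximum in $R(J_k)$.

Let $T$ be the number of trials at termination. Let $\varphi_k$ be the best feasible value among the first $k$ trials, with $\varphi_k=+\infty$ if none of them is feasible.

The known guarantee is quoted for comparison only.

**Theorem 1** ([10]; stated for dual estimates in [8]). *Let the algorithm run without termination, with fixed reserves $\epsilon_1,\dots,\epsilon_m$. Suppose that the problem with the constraints $g_j\le-\epsilon_j$ has a solution $y_\epsilon$, and that eventually $r_\nu^{glob}\mu_\nu>2^{2-1/N}K_\nu$ for all $\nu$. Then every limit point $\bar y$ of the trials is feasible and satisfies $\varphi(\bar y)\le\varphi(y_\epsilon)$.*

For quantitative results we fix a margin $\sigma\in(0,1)$. An iteration is called *reliable* if
$$(1-\sigma)\,r_\nu^{glob}\mu_\nu\ge2^{2-1/N}K_\nu,\qquad1\le\nu\le m+1.\tag{7}$$
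The estimates $\mu_\nu$ do not decrease. Hence, if $k_0$ is the first reliable iteration, all later ones are reliable. If the products $r_\nu^{glob}\xi$ are large enough, then $k_0=1$.

Put
$$\bar r=\max_\nu r_\nu^{glob},\quad\bar\rho=\max_\nu\max\{2,\rho_\nu\},\quad\bar\mu=\max_\nu\max\{\xi,K_\nu\},\quad\theta=\tfrac12\min_\nu\left(1-1/r_\nu^{loc}\right).$$
Then $\mu_\nu\le\bar\mu$ at every iteration. The letters $c,C$ denote positive constants that depend only on $N,m,\sigma,\xi$, the reliability parameters, the $L_j$, and the constants of the conditions assumed. They do not depend on $\varepsilon$, the reserves or $k$.

For an interval $J$ of index $\nu$, let $h(J)\ge0$ be the least of the numbers $z-z_\nu^*$ over its ends of index $\nu$. Iteration $k$ has *scale* $s\in\{1,\frac12,\frac14,\dots\}$ if $s/2<d_k\le s$.

**Statement 1.**

*(a) At iteration $k$, every interval satisfies $R(J)\le\bar\rho d_k$.*

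*(b) The selected interval satisfies $h(J_k)<\bar r\mu_\nu d_k/2$, where $\nu=\nu(J_k)$.*

*(c) For a measurable set $E$, at most $Cs^{-N}\operatorname{vol}E$ iterations of scale $s$ have $y(J_k)\subset E$. In particular $T<\infty$, and $d_k\to0$ if the stopping test is omitted.*

**Proof.** Formula (4) can be written as
$$R(J,r)=\Delta\left(1-\frac{|z''-z'|}{r\mu_\nu\Delta}\right)^2-\frac{4h(J)}{r\mu_\nu}.$$
Since $|z''-z'|\le\mu_\nu\Delta$, the first term lies in $(0,\Delta]$. Formula (5) has the same form with first term $2\Delta$. Hence $R(J_k)\le\bar\rho d_k$, which proves (a).

An interval adjacent to the trial that attains $z_M^*$ has $h=0$, so its characteristic is positive. Thus $R(J_k,r)>0$ for one of the two values of $r$, which gives (b).

By Step 6, each part of a divided interval $J$ has length between $\theta|J|$ and $(1-\theta)|J|$. The selected intervals are distinct, and any two are nested or have disjoint interiors. Therefore almost every point lies in at most $1+N\ln2/|\ln(1-\theta)|$ selected intervals of scale $s$. Each of those counted in (c) is longer than $(s/2)^N$ and lies in $y^{-1}(E)$, a set of measure at most $\operatorname{vol}E$. This proves (c). ∎

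The next estimate is the standard step in the convergence proofs of [8, 10], with the margin retained.

**Statement 2.** *At a reliable iteration $k$, for every interval $J$ of index $\nu$ and every $x\in J$,*
$$\sigma\Delta(J)+4\,\frac{z_\nu^*-g_\nu(y(x))}{r_\nu^{glob}\mu_\nu}\le\bar\rho d_k.\tag{8}$$

**Proof.** Write $J=[x',x'']$, $g=g_\nu(y(x))$ and $r=r_\nu^{glob}$. By Statement 1(a), it suffices to show that the left-hand side of (8) is at most $R(J,r)$.

If the ends have equal indices, concavity of $t^{1/N}$ gives
$$z'+z''\le2g+K_\nu\left((x-x')^{1/N}+(x''-x)^{1/N}\right)\le2g+2^{1-1/N}K_\nu\Delta.$$
Insert this in (4), drop the second term there, and use (7).

If the indices differ, then $z\le g+K_\nu\Delta$. By (7), $4K_\nu/(r\mu_\nu)\le2(1-\sigma)$. Hence (5) is at least $2\sigma\Delta+4(z_\nu^*-g)/(r\mu_\nu)$. ∎

**Note 1.** The safeguard $\xi$ is taken from [6]. In [8], a missing or zero estimate is replaced by $1$ instead. The results of Sections 3 and 4 also hold with that convention, provided that (7) holds for all $k\ge k_0$ and $\xi$ is replaced by $1$ in $\bar\mu$. The examples of Section 5 use the safeguard. The sign of the correction in (6), printed as a plus in [8], plays no role in any proof.

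## 4 Index Algorithm with Square-Root Reserves

We first identify the feasible points that a reserve cannot hide. A closed interval $U\subset[0,1]$ is a *feasible arc* if $y(U)\subset F$. Put
$$\omega_k=(\bar\rho d_k+4\delta_k)/\sigma.$$
The following theorem needs none of the conditions (A), (V), (G).

**Theorem 2.** *Let iteration $k$ be reliable, and let $U$ be a feasible arc with $|U|>\omega_k^N$. Then a feasible trial has been made, and*
$$\varphi_k\le\min_{x\in U}\varphi(y(x))+\tfrac14\bar r\bar\mu\bar\rho\,d_k.$$

**Proof.** Fix $x\in U$. We claim that $x$ lies in a current interval $J$ of index $m+1$.

If $U$ contains trial points, take the one nearest to $x$ among them. It is feasible, and it is an end of a current interval containing $x$.

Otherwise $U$ lies in a single current interval $J$. Suppose that $\nu=\nu(J)\le m$. Then $g_\nu(y(x))\le0$. Also $z_\nu^*\ge-\mu_\nu\delta_k$, with equality if $\nu<M$, and because $z_\nu^*>0$ if $\nu=M$. Now (8) gives $\Delta(J)\le\omega_k$, which contradicts $|J|\ge|U|>\omega_k^N$. This proves the claim.

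It follows that $M=m+1$ and $z_{m+1}^*=\varphi_k$. Inequality (8) for $J$ and $x$ gives the required bound. ∎

The minimum in Theorem 2 is taken over the whole arc, including its ends. We now find a long feasible arc that ends on the boundary close to $y^*$.

**Statement 3.** *Under Condition (A) there is $\omega_0>0$, depending only on $N,a,\Lambda,\beta$, with the following property. For $0<\omega\le\omega_0$, some feasible arc longer than $\omega^N$ contains a point $\bar x$ with*
$$\varphi(y(\bar x))-\varphi^*\le2^{10}N^3\Lambda(\Lambda+1)\,\omega^2/\beta^2.$$

**Proof.** Number the coordinates so that $|e_1|\ge|e_2|\ge\dots\ge|e_N|$. Then $|e_2|\ge\beta$. Put $\ell(y)=\langle e,y-y^*\rangle$, and let $s$ be the power of $2$ with
$$8\sqrt N\,\omega/\beta<s\le16\sqrt N\,\omega/\beta.$$
Choose $\omega_0$ so small that $2Ns\le a$ and $\Lambda(2Ns)^2\le\beta s/4$.

Take a grid cube of side $s$ containing $y^*$. At its center, $|\ell|\le Ns|e_1|/2$. A shift by one cube along the first axis changes $\ell$ by $\pm s|e_1|$. After at most $N/2$ shifts we obtain a cube $Q$ with $|\ell|\le s|e_1|/2$ at its center. Since $N/2+\sqrt N\le2N$, we have $Q\subset B(y^*,2Ns)\subset D$. Hence
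$$\Lambda\|y-y^*\|^2\le\beta s/4,\qquad y\in Q.\tag{9}$$

The extreme values of $\ell$ on $Q$ differ from its central value by $\frac s2\sum_i|e_i|\ge\frac s2(|e_1|+\beta)$. Thus $\ell\ge\beta s/2$ at one vertex of $Q$, and $\ell\le-\beta s/2$ at another. The first vertex is infeasible by (A1) and (9).

Let $Q'\subset Q$ be the grid cube with side in $(\omega,2\omega]$ that contains the second vertex. Its diameter is at most $2\sqrt N\omega<\beta s/4$. So $\ell\le-\beta s/4$ on $Q'$, and $Q'\subset F$ by (A1) and (9).

Let $W'\subset W$ be the intervals of $Q'$ and $Q$. Then $W'$ is a feasible arc longer than $\omega^N$, and $W$ contains a point with an infeasible image. Extend $W'$ towards that point for as long as the image stays in the closed set $F$. We obtain a feasible arc with an end $\bar x\in W$ such that $p=y(\bar x)$ is a limit of infeasible points of $Q$.

The two parts of (A1) give $|\ell(p)|\le\Lambda\|p-y^*\|^2$. By (A2),
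$$\varphi(p)-\varphi^*\le\Lambda(\Lambda+1)(2Ns)^2.$$
The upper bound for $s$ completes the proof. ∎

**Theorem 3.** *Let Condition (A) hold. At every reliable iteration with $\omega_k\le\omega_0$,*
$$\varphi_k-\varphi^*\le C(d_k+\delta_k^2).\tag{10}$$
*In particular, let $\delta_k=\delta$, let $\varepsilon,\delta\le c$, and let the run contain a reliable iteration. Then $\varphi_T-\varphi^*\le C(\varepsilon+\delta^2)$. If the stopping test is omitted, then $\lim_k\varphi_k-\varphi^*\le C\delta^2$.*

**Proof.** Apply Theorem 2 to the arc given by Statement 3 for $\omega=\omega_k$. Since $d_k\le1$, we have $\omega_k^2\le C(d_k+\delta_k^2)$, which gives (10). For the remaining assertions use $d_T\le\varepsilon$ and Statement 1(c). ∎

We turn to the number of trials. The hypothesis on the reserves in the next theorem covers every constant $\delta_k=\delta\le\sqrt\varepsilon$, because $d_k>\varepsilon$ before termination.

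**Theorem 4.** *Let Conditions (A) and (V) hold, and let the run have a first reliable iteration $k_0$. Suppose that $\delta\le\delta_k\le\sqrt{d_k}$ for all $k<T$, where $0\le\delta\le1$. Then*
$$T\le k_0+C\left(I(\varepsilon)+(\varepsilon+\delta)^{1-N}\right).\tag{11}$$

**Proof.** Choose $d_*>0$ with $(\bar\rho d_*+4\sqrt{d_*})/\sigma\le\omega_0$. By Statement 1(c), at most $C$ iterations have $d_k>d_*$. They are covered by the last term of (11).

It remains to count the iterations $k_0\le k<T$ with $d_k\le d_*$. For each of them, Theorem 3 gives
$$M=m+1,\qquad\varphi_k\le\varphi^*+Cd_k.\tag{12}$$
Let $s$ be the scale of the iteration and $\nu=\nu(J_k)$. There are two cases.

1. Suppose that $\nu\le m$. By Statement 1(b), the image $p$ of an end of $J_k$ satisfies
$$p\in D_\nu,\qquad g_\nu(p)>0,\qquad g_\nu(p)+\mu_\nu\delta_k<\bar r\mu_\nu d_k/2.$$
Hence $s\ge d_k>\max\{\varepsilon,2\delta/\bar r\}$. By (3), $y(J_k)$ lies in the $Cs$-neighborhood of $\{y\in D_\nu:0<g_\nu(y)\le Cs\}$. By (V1) and Statement 1(c), there are at most $Cs^{1-N}$ such iterations of scale $s$. Since $N\ge2$, the sum over the possible scales is at most $C(\varepsilon+\delta)^{1-N}$.

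2. Suppose that $\nu=m+1$. By Statement 1(b) and (12), the image $p_k\in F$ of an end of $J_k$ satisfies $\varphi(p_k)\le\varphi^*+Cs$. Put $f=\varphi-\varphi^*+\varepsilon$. Since $\varepsilon<s$ and $\varphi$ is Lipschitz, there is a constant $C_1$ such that $f\le C_1s$ on $F\cap B(p_k,s)$. This set has volume at least $\gamma s^N$ by (V2).

   If $w\in B(p_k,s)$, then $y(J_k)\subset B(w,(H+1)s)$. By Statement 1(c), a given point $w$ therefore belongs to at most $C$ of the balls of scale $s$. So the number of these iterations of scale $s$ is at most
$$Cs^{-N}\operatorname{vol}\{w\in F:f(w)\le C_1s\}.$$
As in [1], we sum over the scales under the integral sign. The total is at most
$$C\int_F\ \sum_{s\ge f(w)/C_1}s^{-N}\,dw\le C\,I(\varepsilon).$$

Adding the two cases gives (11). ∎

The second term of (11) pays for the search along the constraint boundaries from the infeasible side, where the objective is unknown. By (10), $\delta$ can be raised to $\sqrt\varepsilon$ without changing the order of the error bound. We show next that at this value the second term is absorbed by the first.

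The same effect is obtained without any reserve parameter by the *adaptive square-root rule*
$$\delta_k=\Big(\min_J\Delta(J)\Big)^{1/2},\tag{13}$$
where the minimum is taken over the current intervals. The other steps of the algorithm are unchanged.

**Theorem 5.** *Let Conditions (A) and (V) hold and let $\varepsilon\le c$. Use either $\delta_k=\sqrt\varepsilon$ or rule (13), and let the run have a first reliable iteration $k_0$. Then*
$$\varphi_T-\varphi^*\le C\varepsilon,\qquad T\le k_0+C\,I(\varepsilon).$$
*If Condition (G) also holds, then $T\le k_0+C\varepsilon^{-(N-1)/2}$.*

**Proof.** Only intervals of size greater than $\varepsilon$ are divided. So every interval of the run has size at least $\theta^{1/N}\varepsilon\ge\theta\varepsilon$. For both rules it follows that $\sqrt{\theta\varepsilon}\le\delta_k\le\sqrt{d_k}$ for $k<T$, and $\delta_T\le\sqrt\varepsilon$. Theorem 3 gives the error bound, and Theorem 4 gives
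$$T\le k_0+C\left(I(\varepsilon)+\varepsilon^{-(N-1)/2}\right).$$

Consider the points $y^*+u$ with
$$\|u\|^2\le\varepsilon,\qquad-(\Lambda+1)\varepsilon\le\langle e,u\rangle\le-\Lambda\varepsilon.$$
For small $\varepsilon$ they form a set of volume at least $c\varepsilon^{(N+1)/2}$. They are feasible by (A1), and $\varphi-\varphi^*\le C\varepsilon$ at each of them by (A2). Hence $I(\varepsilon)\ge c\varepsilon^{-(N-1)/2}$, and so $T\le k_0+CI(\varepsilon)$.

Under (G), the set $\{y\in F:\varphi(y)-\varphi^*\le t\}$ lies in a cylinder of radius $C\sqrt t$ and height $Ct$. Splitting (1) at the levels $t=2^i\varepsilon$ gives
$$I(\varepsilon)\le C\sum_{i\ge0}(2^i\varepsilon)^{(N+1)/2-N}\le C\varepsilon^{-(N-1)/2}.\qquad∎$$

**Note 2.** Rule (13) does not involve $\varepsilon$. Suppose that it is run without termination and reaches a reliable iteration. Under (A), (V) and (G), Theorem 5 then gives $\varphi_k-\varphi^*=O(k^{-2/(N-1)})$.

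Without these conditions, we still have $\varphi_k\to\varphi^*$ whenever some global minimizer is a limit of interior points of $F$. Indeed, $\omega_k\to0$, and every interior point of $F$ lies in a feasible grid cube, to whose interval Theorem 2 eventually applies.

## 5 Worst-case examples

The following problems are analyzed exactly. They show that the dependence on $\delta$ in (10) and (11) cannot be improved.

**Theorem 6.** *Fix $N\ge2$, $\xi>0$ and any parameters $r_\nu^{glob}\ge r_\nu^{loc}>1$. Let $\delta_k=\delta$ be constant. For all sufficiently small $\varepsilon>0$ and $\delta\ge0$ there are:*

*(a) if $\delta>0$, a problem with one constraint for which $\varphi_k-\varphi^*\ge c\delta^2$ at every iteration;*

*(b) a problem with two constraints for which $T\ge c(\varepsilon+\delta)^{1-N}$;*

*(c) if $\delta>0$, a problem with a polyhedral feasible set and $N$ active constraints for which $\varphi_k-\varphi^*\ge c\delta$ at every iteration.*

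*In all three problems every iteration is reliable with $\sigma=1/2$. The problems in (a) and (b) satisfy (A), (V) and (G). The constants in these conditions, and bounds for the Lipschitz constants, are independent of $\varepsilon$ and $\delta$.*

**Proof.** Put $S(y)=y_1+\dots+y_N$ and $Q_n=[0,2^{-n}]^N$. Let $W_n$ be the interval of $Q_n$. Orient the axes so that $W_1=[0,2^{-N}]$. Since $N\ge2$, the points $y(0)$ and $y(2^{-N})$ are vertices of $Q_1$ other than the origin.

All functions below carry a factor $\kappa>0$. We choose it, depending only on $N$ and $\xi$, so that $K_j\le\xi/8$ and $|g_j|\le\xi/32$ on $D$. Then $\mu_\nu=\xi$ throughout the run, and (7) holds with $\sigma=1/2$.

**(a)** Choose $n$ with $\delta/\bar r<2^{-n}\le2\delta/\bar r$, and put $\eta=2^{-n-1}$. For small $\delta$ we have $n\ge2$, so $W_n$ lies in the interior of $W_1$. A point of $W_1$ outside the interior of $W_n$ is mapped into a subcube of $Q_1$ of side $2^{-n}$ other than $Q_n$. Therefore
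$$S(y(x))\ge2\eta,\qquad x\in W_1\setminus\operatorname{int}W_n.\tag{14}$$

For $1\le j\le Nn$, let $X_j$ be the interval $[i2^{-j},(i+1)2^{-j}]$ that contains $W_n$. Thus $X_j=[0,2^{-j}]$ for $j\le N$, and $X_{Nn}=W_n$. Let $P$ be the set of images of the ends of $X_N,\dots,X_{Nn}$. Put $y^*=(\eta/N,\dots,\eta/N)$ and
$$g_1(y)=\kappa\min\{S(y)-\eta,\ \eta+\operatorname{dist}(y,P)\},\qquad\varphi(y)=\kappa\left(\eta-S(y)+\|y-y^*\|^2\right).$$
Then $F=\{y\in D:S(y)\le\eta\}$ and $\varphi^*=\varphi(y^*)=0$. By (14), $g_1=\kappa\eta$ at every point of $P$.

We first check the conditions. Conditions (A) and (G) hold uniformly with $e=(1,\dots,1)/\sqrt N$. Part (V2) holds because $F$ is convex and contains $[-1/2,0]^N$.

For (V1) it is enough to take $t\le1$. If $0<g_1(y)\le t$, then $y$ is within $t/\kappa$ of the hyperplane $S=\eta$ or of $P$. The ends of $X_j$ with $j\ge Ni$ are mapped into $Q_i$. Hence all but $C(1+\ln(1/t))$ points of $P$ lie within distance $t$ of the origin. The volume in (V1) is therefore at most $Ct+Ct^N(1+\ln(1/t))\le Ct$.

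We claim that at every iteration one of the $X_j$ is a current interval. This holds for $X_1$ after the first trial. Suppose that $X_j$ is divided, with $j<Nn$. Either one of its ends is $0$, or both ends have index $1$ and the same value $\kappa\eta$. In both cases Step 6 chooses the midpoint, and $X_{j+1}$ becomes a current interval.

The interval $X_{Nn}$ is never selected. If it were, then $d_k=2^{-n}$ and $\omega_k\le C\delta$. Theorem 2, applied to the interval of the feasible cube $[-1/2,0]^N$, would give $M=m+1$. Statement 1(b) would then give $\xi\delta<h(J_k)<\bar r\xi2^{-n}/2$, contrary to the choice of $n$. This proves the claim.

So no trial falls in the interior of $W_n$. By (14), every feasible trial lies outside $W_1$. Its image lies in another cube of side $1/2$ and so has a nonpositive coordinate. Thus every feasible trial satisfies
$$\|y(x^k)-y^*\|\ge\eta/N>\delta/(2N\bar r).\tag{15}$$
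Since $\varphi(y)\ge\kappa\|y-y^*\|^2$ on $F$, part (a) follows.

**(b)** Put $y^*=(-1/4,\dots,-1/4)$ and
$$g_1(y)=\kappa(y_1+\varepsilon),\qquad g_2(y)=\kappa S(y-y^*),\qquad\varphi(y)=\kappa\left(\|y-y^*\|^2-S(y-y^*)\right).$$
For $\varepsilon\le1/8$, Conditions (A) and (G) hold with $a=1/8$ and the same $e$ as before. The constraints are linear and $F\supset[-1/2,-1/4]^N$, so (V) holds uniformly.

The leftmost interval is always divided at its midpoint, so it has the form $[0,2^{-j}]$. For $\delta\le1/32$ it has $h\le\xi/16$. If $j<N$, its size exceeds $1/2$, and by (5) its characteristic exceeds $3/4$. At termination all characteristics are at most $\bar\rho\varepsilon<3/4$. So $j\ge N$ at termination, and $2^{-N}$ is a trial point.

Thus $W_1$ is a union of final intervals. They all have index $1$, because $g_1>0$ on $Q_1$.

Put $w=\varepsilon+\delta$. The points $x\in W_1$ with $y_1(x)\le w$ form a set of measure $2^{1-N}w$. At such a point $g_1(y(x))\le2\kappa w$, while $z_1^*\ge-\xi\delta$. By (8), a final interval in $W_1$ containing such a point has size at most $Cw$. At least $2^{1-N}w/(Cw)^N$ intervals are needed to cover the set. The right end of each is a trial point, so $T\ge cw^{1-N}$.

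**(c)** Keep $y^*$ and $g_1$ from (a). Add the constraints $g_j(y)=\kappa(y_j-y_1)$ for $2\le j\le N$, and take
$$\varphi(y)=\kappa\Big(\eta-S(y)+\sum_{j=2}^N(y_1-y_j)\Big).$$
All $N$ constraints are active at $y^*$. On $F$, the function $\varphi/\kappa$ is the sum of the absolute values of $N$ independent linear forms in $y-y^*$. Hence $\varphi^*=0$ and $\varphi(y)\ge c\|y-y^*\|$ on $F$.

The points of $P$ still have index $1$. The set $F$ contains $\{y\in D:S(y)\le0,\ y_j\le y_1,\ 2\le j\le N\}$, and hence a grid cube independent of $\delta$. With this cube in place of $[-1/2,0]^N$, the proof of (15) is unchanged. Part (c) follows. ∎

Consider the problems with at most two constraints that satisfy (A), (V), (G) and are reliable from the first iteration, with fixed constants that admit the examples (a) and (b). Let a constant reserve $\delta=\delta(\varepsilon)\to0$ be used on this class.

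By (a), a uniform error $O(\varepsilon)$ requires $\delta\le C\sqrt\varepsilon$. By (b), a uniform bound $T=O(\varepsilon^{-(N-1)/2})$ requires $\delta\ge c\sqrt\varepsilon$. Table 1 collects the consequences of Theorems 3–6.

**Table 1** Worst-case behavior on this class, for any fixed $r_\nu^{glob}\ge r_\nu^{loc}>1$

| Reserve | Error | Number of trials |
|---|---|---|
| $0\le\delta\le\varepsilon$ | $O(\varepsilon)$ | $\Theta(\varepsilon^{-(N-1)})$ |
| $\delta=\varepsilon^\alpha,\ 1/2<\alpha<1$ | $O(\varepsilon)$ | $\Theta(\varepsilon^{-\alpha(N-1)})$ |
| $\delta=\sqrt\varepsilon$ | $\Theta(\varepsilon)$ | $\Theta(\varepsilon^{-(N-1)/2})$ |
| $\delta=\varepsilon^\alpha,\ 0<\alpha<1/2$ | $\Theta(\varepsilon^{2\alpha})$ | not determined here |

## 6 Conclusion

Once the convergence condition holds with a margin, the index method searches every sufficiently long feasible arc up to its ends. At a minimizer satisfying Condition (A), a reserve of size $\delta$ therefore costs only $O(\delta^2)$ in accuracy.

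With Conditions (V) and (G) as well, this determines the right order of the reserve. It is the square root of the tolerance, and it halves the worst-case exponent obtained with a reserve equal to the tolerance. Rule (13) achieves the same bounds without a reserve parameter. A fixed second Lipschitz estimate affects only the constants in these worst-case bounds.

The results are asymptotic and concern the exact Peano curve. Finite approximations of the curve and the best constant in the rule were not studied, and no numerical experiments were made. Normals parallel to a coordinate axis are not covered. The exact order of the error when the number of active constraints lies strictly between $1$ and $N$ also remains open.
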